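# The Communication Price of Heterogeneity in Federated Regret Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much communication is needed to reduce the heterogeneity term in the regret of `Fed-UCBVI` (Labbi et al., 2024). We consider $M$ agents that play one common deterministic policy per round, for $T$ episodes, in environments with $S$ states, $A$ actions, horizon $H$ and heterogeneity $\varepsilon$. Under a logarithmic lower bound on $H$, we prove that reducing the linear part of the regret to order $\varepsilon^{k+1}T$ takes $\Theta_k(\min\{(SAH)^k, MSAH\})$ rounds. For every $\varepsilon>0$, removing the linear part takes $\Theta(MSAH)$ rounds, and regret $\widetilde O(\sqrt T)$ takes $\Theta(MSAH\log\log T)$ rounds. The last two lower bounds exceed the known ones by a factor $M$. Hence the linear term in the regret of `Fed-UCBVI` and the factor $M$ in its communication complexity cannot both be removed. Furthermore, we show that $\Omega(M)$ broadcast bits remain necessary when policies may be randomized and changed in every episode.

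## 1 INTRODUCTION

In federated reinforcement learning (FRL), several agents explore their own environments and learn one policy through a central server. Communication is expensive, so the agents synchronize rarely and keep their policy fixed in between. Ideally, the number of synchronizations would not grow with the number of agents, and the regret would be sublinear even when the environments differ.

Labbi et al. (2024) gave the first regret guarantee for this problem with heterogeneous tabular environments. They model each transition kernel as a mixture of a common kernel and an individual kernel of weight $\varepsilon_p$, and they let rewards differ by $\varepsilon_r$. Write $N=SAH$ and $\Delta=H\varepsilon_p+\varepsilon_r$. Their algorithm, `Fed-UCBVI`, has regret and communication complexity

$$\widetilde O\Big(\sqrt{H^3SAT/M}+H^3S^2A+H\Delta T\Big),\qquad O\big(N\log T+MN\log\log T+MN\log(1+\varepsilon_pT)\big).$$

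Two features invite improvement: the regret has a term linear in $T$, and the communication has terms linear in $M$. Labbi et al. support the first with two close environments in which one policy has values $\Omega(H^2\varepsilon_p)$ apart. That example does not bound the regret from below, since the comparator is itself a common policy. They give no lower bound on communication.

In this paper, we show that the two features are tied together. Our contributions are:

- We prove that any positive heterogeneity forces $\Omega(MN)$ rounds for sublinear regret, and $\Omega(MN\log\log T)$ rounds for regret $\widetilde O(\sqrt T)$. Both bounds are tight up to absolute constants.
- Below this threshold, we identify a hierarchy: each further power of the heterogeneity in the linear term multiplies the number of rounds by order $N$. The matching upper bound uses a new family of exploration policies that serves all agents at once and whose size does not depend on $M$.
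- In two regimes, we find the coefficient of $T$ up to constants, as a function of all parameters.
- We prove a lower bound on broadcast bits that allows randomized policies and arbitrary policy schedules.

**Table 1:** Rounds and regret, with $N=SAH$ and $\varepsilon_p=\varepsilon_r=\varepsilon$.

| Result | Heterogeneity | Regret | Rounds |
|---|---|---|---|
| Qiao et al. (2022) | ✗ | $o(T)$ | $\Theta(N)$ |
| Qiao et al. (2022) | ✗ | $\widetilde O(\sqrt T)$ | $\Theta(N\log\log T)$ |
| Labbi et al. (2024) | ✓ | $\widetilde O(\varepsilon T+\sqrt{T})$ | $O(MN\log T)$ |
| **Corollary 4.1** | ✓ | $O(\varepsilon^{k+1})T+o(T)$ | $\Theta_k(\min\{N^k,MN\})$ |
| **Corollary 4.3** | ✓ | $o(T)$ | $\Theta(MN)$ |
| **Corollary 4.3** | ✓ | $\widetilde O(\sqrt T)$ | $\Theta(MN\log\log T)$ |

*The regret column shows only the dependence on $\varepsilon$ and $T$. Constants in $\Theta$ are absolute, and those in $\Theta_k$ depend only on $k$.*

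Section 2 discusses earlier work and Section 3 defines the model. Section 4 states the results with proof sketches. Complete proofs are in the Supplementary Materials.

## 2 RELATED WORK

**Reinforcement Learning with Few Policy Switches.** Bai et al. (2019) introduced switching costs in tabular reinforcement learning. The closest result to ours is by Qiao et al. (2022). They show that a single agent needs $\Theta(N)$ switches for sublinear regret and $\Theta(N\log\log T)$ for regret $\widetilde O(\sqrt T)$. Huang et al. (2022) study deployments in linear models. To our knowledge, no larger lower bound was known for heterogeneous agents.

We borrow several tools. The reduction to a bandit follows Qiao et al., and Appendix D is a variant of their elimination algorithm. The tree with a waiting state comes from Domingues et al. (2021). Combination locks that depend on a hidden context appear in Kwon et al. (2021). The time windows in Appendix B.2 are standard for bandits with few switches (Cesa-Bianchi et al., 2013; Simchi-Levi and Xu, 2019). Counting "known" state-action pairs is as in Brafman and Tennenholtz (2002).

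**Federated Reinforcement Learning.** For identical environments, Chen et al. (2023) and Zheng et al. (2024) obtain a linear speed-up with a number of rounds proportional to $M\log T$. Zhang et al. (2025) remove $M$ from the coefficient of $\log T$ under gap conditions. Liang et al. (2026) treat linear function approximation; under heterogeneity, their regret also has a term linear in $T$. All these algorithms hold one common deterministic policy per round.

Salgia and Chi (2024) and Wang et al. (2024) prove lower bounds for federated Q-learning with a generative model. Their bounds concern particular update rules. Ours allow any update rule and come from exploration.

## 3 SETTING

### 3.1 Federated Reinforcement Learning

**Policies and Values.** Let $\mathcal X=\mathcal S\times\mathcal A\times[H]$, so that $|\mathcal X|=N$. We assume $S\ge7$ and $A\ge2$ throughout. At $x=(s,a,h)$, agent $i$ has transition law $P^i(\cdot|x)$ and deterministic reward $r^i(x)\in[0,1]$. Both are unknown. Every episode starts at the same state $s_1$, a restriction that strengthens our lower bounds and is used by our upper bounds.

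For a Markov policy $\pi$, let $V^{i,\pi}_h$ be its value function for agent $i$, and let $d^{i,\pi}(x)$ be the probability that this agent visits $x$. For two models $(P,r)$ and $(\tilde P,\tilde r)$, telescoping the Bellman equations gives (see, e.g., Russo, 2019)

$$\tilde V^\pi_1(s_1)-V^\pi_1(s_1)=\sum_{x=(s,a,h)}d^\pi(x)\Big[(\tilde r-r)(x)+(\tilde P-P)\tilde V^\pi_{h+1}(x)\Big].\tag{1}$$

Here $d^\pi$ is computed under $P$, which may be substochastic.

**Learning Protocol and Regret.** In episode $t$, all agents play the same deterministic Markov policy $\pi_t$. With $J(\pi)=\frac1M\sum_iV_1^{i,\pi}(s_1)$, the federated regret is

$$\mathfrak R(T)=\sum_{t=1}^T\Big(\max_\pi J(\pi)-J(\pi_t)\Big),$$

where the maximum is over deterministic Markov policies.

**Communication Complexity.** An *$R$-round algorithm* divides the episodes into at most $R$ intervals and plays one policy in each. It may randomize, and it knows $T$ and the heterogeneity levels. Our lower bounds let it use all past trajectories to choose both the policies and the switching times, so they cover every synchronization trigger. Our algorithms communicate only between rounds.

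### 3.2 Environmental Heterogeneity

We use the assumptions of Labbi et al. (2024), with $\varepsilon_p,\varepsilon_r\in[0,1)$.

**A-1.** There are kernels $P^{\mathsf c}$ and $P^{\mathsf{ind},i}$ such that $P^i=(1-\varepsilon_p)P^{\mathsf c}+\varepsilon_pP^{\mathsf{ind},i}$ for all $i$.

**A-2.** We have $|r^i(x)-r^j(x)|\le\varepsilon_r$ for all $i,j,x$.

Under A-1, the laws $P^i(\cdot|x)$ and $P^j(\cdot|x)$ are within $\varepsilon_p$ in total variation (TV). Each transition can be generated by tossing an independent coin of bias $\varepsilon_p$ and using the individual kernel if it succeeds. We call such a transition a *jump*.

Let $\mathfrak R^\star(T,R)$ be the minimax expected regret of $R$-round algorithms under A-1 and A-2. The *regret floor* is the best possible coefficient of $T$:

$$\Phi(R)=\limsup_{T\to\infty}\mathfrak R^\star(T,R)/T.$$

## 4 THE COMMUNICATION–REGRET TRADE-OFF

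Let $L$ be the largest power of two with $2L+3\le S$. Then $L\ge2$ and $S\le4L+2\le5L$. For $k\ge1$, define

$$\rho_k=\big(1-e^{-H\varepsilon_p/(7k)}\big)^k,\qquad N_k=\sum_{j=1}^k\binom Hj(SA)^j.$$

We set $\rho_0=1$ and $N_0=N$, and read every zeroth power as $1$.

**Lower Bound.** Our main result holds for every number of episodes.

**Theorem 4.1.** *Let $k\ge0$ and $H\ge6\max\{k,1\}\log_2(4L)$. Suppose that $m:=\lceil70R/N\rceil\le M$. Then, for all $T$:*

*(a) if $m\le(N/(35k))^k$, then $\mathfrak R^\star(T,R)\ge\varepsilon_p^k\,\Delta T/(12m)$;*

*(b) if $m\le L^k$, then $\mathfrak R^\star(T,R)\ge\rho_k\,\Delta T/(12m)$.*

*Sketch of the proof:* We split the agents into $m$ groups and give each group a name of $k$ letters. An episode begins with $k$ gates, and a policy selects one letter at each. An agent passes a gate only by a jump, and only if the selected letter is its own. Thus a policy brings at most one group through the gates. Behind them, each group has its own outcomes at $\Omega(N)$ triples. The federation therefore contains a bandit with $\Omega(mN)$ arms, and each round tries at most one. See Appendices A and B.1. □

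The bound matters at polynomial values of $T$. For example, let $M\le L$, $\varepsilon_p\le1/H$ and $R\le MN/70$. Part (b) with $k=1$ gives regret $\Omega(H^2\varepsilon_p^2T/M)$. This exceeds $\sqrt{H^3SAT/M}$ once $T\gg MN/(H^2\varepsilon_p^4)$.

**Upper Bound.** The next result shows that the powers of $\varepsilon_p$ above are the right ones.

**Theorem 4.2.** *Let $0\le k\le H$ and $R\ge10N_k$. Then*

$$\mathfrak R^\star(T,R)\le8\binom Hk\varepsilon_p^k\,\frac{N\Delta}{R}\,T+\widetilde O\big(HN^2T^{7/8}+HSR\,T^{3/4}\big).$$

*For every $R\ge MN+2$, the bound holds without its first term.*

*Sketch of the proof:* A trajectory that reaches a triple with fewer than $k$ jumps has an *itinerary*: the triples where it jumps, followed by the destination. There are only $N_k$ itineraries, however many agents there are. Between jumps, all agents follow the common kernel, so one policy per itinerary serves them all. The common kernel is unknown, so we plan with an upper envelope of it and repeat a round when that envelope shrinks sharply.

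Afterwards, whatever an agent has not explored requires at least $k$ jumps, up to a vanishing error. Optimistic planning in the remaining rounds gains the factor $N\Delta/R$. See Appendix C. □

With a fixed initial state, $10N$ rounds thus give a floor of at most $\min\{1,H\varepsilon_p\}\Delta$. The corresponding coefficient in the bound for `Fed-UCBVI` is $H\Delta$. Further gains become expensive quickly.

**Corollary 4.1 (Hierarchy).** *Let $k\ge1$, $H\ge6k\log_2(4L)$ and $\varepsilon_p=\varepsilon_r=\varepsilon$. Let $R_k$ be the least $R$ such that $\Phi(R)=O(\varepsilon^{k+1})$ as $\varepsilon\to0$, with all other parameters fixed. Then*

$$\frac1{140}\min\Big\{MN,\Big(\frac N{35k}\Big)^k\Big\}\le R_k\le\min\Big\{MN+2,\;10\Big(\frac{eN}k\Big)^k\Big\}.$$

*Proof.* The upper bound follows from Theorem 4.2 and $N_k\le(eN/k)^k$. For the lower bound, put $z=\min\{M,(N/(35k))^{k-1}\}\ge1$. If $R\le Nz/140$, then $m\le\lceil z/2\rceil\le z$. Theorem 4.1(a), applied with $k-1$, gives $\Phi(R)=\Omega(\varepsilon^k)$. □

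In two regimes, the theorems also match in their polynomial factors.

**Corollary 4.2 (Sharp floors).**

*(a) If $k\ge1$, $H\ge6k\log_2(4L)$ and $10N_k\le R\le N\min\{M,L^k\}/70$, then*

$$\Phi(R)=\Theta_k\big(\min\{1,H\varepsilon_p\}^k\,N\Delta/R\big).$$

*(b) Let $10N\le R\le MN/70$ and $k=\lceil\log_LM\rceil$. If $H\ge6k\log_2(4L)$ and $H\varepsilon_p\ge7k\log(2k)$, then $\Phi(R)=\Theta(N\Delta/R)$.*

*Proof.* Apply Theorem 4.1(b), noting that $m\le71R/N$. We always have $\rho_k\ge(\min\{1,H\varepsilon_p\}/(14k))^k$, and in (b) we have $\rho_k\ge(1-1/(2k))^k\ge1/2$. For the upper bounds, apply Theorem 4.2 with order $0$, and in (a) also with order $k$. □

**Sublinear Regret.** Past the threshold $MN$, additional rounds improve the exponent of $T$. Put $\beta_\ell=1/(2-2^{-\ell})$.

**Theorem 4.3.** *Let $H\ge18\log_2(MS)$, $k=\lceil\log_LM\rceil$ and $\ell\ge1$.*

*(a) If $R\le(\ell+1)MN/140$ and $T\ge4^{2^{\ell+1}}$, then $\mathfrak R^\star(T,R)\ge\rho_kH\varepsilon_p\,T^{\beta_\ell}/(192M)$.*

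*(b) If $R\ge\ell MN+1$, then $\mathfrak R^\star(T,R)=\widetilde O(\ell MSHN^2\,T^{\beta_\ell})$.*

*Sketch of the proof:* For (a), we give every agent its own name. To avoid regret of order $T^{\beta_\ell}$, the learner must revisit each of the $\Omega(MN)$ arms in each of $\ell+1$ time windows. For (b), we run $\ell$ phases of policy elimination, with one round per agent and triple in each phase. See Appendices B.2 and D. □

The horizon condition here implies that of Theorem 4.1 for this $k$. Indeed, $\log_2(4L)\le3\log_2L$ and $\max\{k,1\}\log_2L\le\log_2(MS)$.

**Corollary 4.3.** *Fix $\varepsilon_p>0$ and $H\ge18\log_2(MS)$. The least $R$ with $\Phi(R)=0$ lies between $MN/70$ and $MN+1$. As $T\to\infty$, regret $\sqrt T\,\mathrm{polylog}(T)$ requires, and is attained with, $\Theta(MN\log\log T)$ rounds.*

*Proof.* The first claim follows from Theorem 4.1(b) and from Theorem 4.3(b) with $\ell=1$. For the second, the choice $\ell=\lfloor\frac12\log_2\log T\rfloor$ in Theorem 4.3(a) gives $T^{\beta_\ell}\ge\sqrt T\,e^{\sqrt{\log T}/4}$. The choice $\ell=\lceil\log_2\log T\rceil$ in Theorem 4.3(b) gives $T^{\beta_\ell}\le e\sqrt T$. □

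For identical agents, the algorithm of Qiao et al. (2022) applies with $O(N\log\log T)$ rounds. The asymptotic round complexity therefore rises by a factor $M$ as soon as $\varepsilon_p$ is positive.

**Communication Cost.** The protocol of Labbi et al. (2024) would also let the server announce a whole schedule of policies at once. To cover such methods, we count bits.

In a *$b$-bit protocol*, the agents share a random seed and may upload anything. Their common policy $\pi_t$ may be a randomized Markov policy. It is determined by $t$, the seed and the broadcasts received so far. For each seed, the record of all broadcasts and their times takes at most $2^b$ values.

**Theorem 4.4.** *Suppose that $b\le M-3$ is a nonnegative integer, $L^k\ge2^{11}MT$ and $H\ge6k\log_2(4L)$. Every $b$-bit protocol has an instance satisfying A-1 and A-2 on which*

$$\mathbb E\,\mathfrak R(T)\ge\frac{\rho_k\,\Delta T}{14(b+3)}.$$

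*Sketch of the proof:* We draw the names at random. A short broadcast cannot describe policies that select most of them, so a typical group never passes the gates. See Appendix B.3. □

For fixed $\varepsilon_p>0$, take $S=7$, $A=2$, $k=\lceil\log_2(2^{11}MT)\rceil$ and $H=\lceil18k\log(2k)/\varepsilon_p\rceil$. The regret is then at least $T/(28M)$. Taking $T$ to be a large power of $M$ shows that any guarantee of the form $\mathrm{poly}(S,A,H,M)\,T^{1-c}$, with $c>0$, requires $\Omega(M)$ bits to reach every agent. This holds although $SAH$ is only polylogarithmic in $M$.

## 5 CONCLUSION

We have shown that the heterogeneity term in federated regret can be reduced only by paying in communication. Each further power of the heterogeneity costs a factor of order $SAH$ in rounds, until the term vanishes at $\Theta(MSAH)$ rounds.

Our lower bounds rely on the requirement of a common policy and do not apply to personalized policies. Our algorithms serve to certify tightness. They upload transition counts, are not computationally efficient, and have no linear speed-up in their sublinear terms. Outside the regimes of Corollary 4.2, the exact dependence of the floor on $S$, $A$ and $H$ remains open.

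---

# Supplementary Materials

## A HARD INSTANCES

Let $D=\log_2L$, and fix $k\ge0$ with $H\ge6\max\{k,1\}(D+2)$.

**States and Steps.** We use a complete binary tree with $L$ leaves and four further states: $\mathsf{in}$, $\mathsf{wait}$, $\mathsf{out}$ and $\mathsf{win}$. This makes $2L+3\le S$ states. The initial state is $\mathsf{in}$. The states $\mathsf{out}$ and $\mathsf{win}$, and any unused states, are absorbing.

An episode consists of the following parts, in order:

- $k$ *gates*, each of $\lfloor H/(3k)\rfloor$ steps;
- a *vault* of $\lfloor H/3\rfloor$ steps;
- $H'\ge H/3$ final steps, during which every state is absorbing and $\mathsf{win}$ pays reward $1$.

We call the gates and the vault *blocks*.

**Common Kernel.** The kernel $P^{\mathsf c}$ is deterministic. At the first step of a block, $\mathsf{wait}$ and all tree nodes move to $\mathsf{out}$. At the other steps, $\mathsf{in}$ stays in place, and an internal node moves to its left child under action $1$ and to its right child otherwise. The remaining transitions depend on the kind of block. Number the steps of a block $1,\dots,B$.

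- *Narrow block.* At step $1$, $\mathsf{in}$ moves to $\mathsf{wait}$. Afterwards, $\mathsf{wait}$ stays in place under action $1$ and moves to the root otherwise, and leaves move to $\mathsf{out}$. A *key* is a single triple (leaf, action, step) with step in $\{D+3,\dots,B\}$.
- *Wide block.* At step $1$, $\mathsf{in}$ moves to the root. Afterwards, leaves and $\mathsf{wait}$ stay in place. There is one *key* per leaf. It consists of all triples at that leaf with step in $\{D+2,\dots,B\}$.

The vault is narrow. The gates are either all narrow or all wide.

Start a deterministic policy from $\mathsf{in}$ at the beginning of a block and run it under $P^{\mathsf c}$. It meets at most one key of that block, and we say that it *selects* this key. Every key can be selected, and the selections in different blocks can be made independently.

A gate has length $B\ge2(D+2)\ge6$. Since $\lfloor z\rfloor\ge6z/7$ for $z\ge6$, we get

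$$B-D-2\ge B/2\ge H/(7k).\tag{2}$$

A narrow gate therefore has $LA(B-D-2)\ge N/(35k)$ keys, while a wide gate has $L$ keys. The same calculation shows that the vault has at least $N/35$ keys.

**Individual Kernels.** Form $m\le M$ groups of $\lfloor M/m\rfloor$ agents. Give group $j$ a *name* $w^j$, consisting of one key from each gate. An *arm* is a pair $(j,y)$ of a group and a vault key. There are $K\ge mN/35$ arms.

Fix $\theta\in[0,1]^K$. For an agent $i$ in group $j$, set

$$P^{\mathsf{ind},i}(\mathsf{in}\,|\,x)=1\quad\text{for every triple }x\text{ in a key of }w^j.$$

For every vault key $y$, set

$$P^{\mathsf{ind},i}(\cdot|y)=\theta_{j,y}\,\delta_{\mathsf{win}}+(1-\theta_{j,y})\,\delta_{\mathsf{out}},\qquad r^i(y)=\varepsilon_r\theta_{j,y}.$$

Everywhere else, and for agents in no group, set $P^{\mathsf{ind},i}=P^{\mathsf c}$. All unspecified rewards are zero. Then A-1 and A-2 hold.

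Let $p=\varepsilon_p^k$ for narrow gates and $p=(1-(1-\varepsilon_p)^{B-D-1})^k$ for wide gates. In the wide case, (2) gives $p\ge\rho_k$. Define

$$g=\frac{\lfloor M/m\rfloor}{M}\,p\,(\varepsilon_r+H'\varepsilon_p)\ \ge\ \frac{p\Delta}{6m}.\tag{3}$$

We say that a policy *pulls* the arm $(j,y)$ if it selects $y$ and all keys of $w^j$.

**Lemma A.1.** *Suppose that the names are distinct. Every arm is pulled by some deterministic policy, and each such policy pulls at most one arm. If $\pi$ pulls $\alpha$, then $J(\pi)=g\theta_\alpha$, and the law of an episode depends on $\theta$ only through $\theta_\alpha$. If $\pi$ pulls no arm, then $J(\pi)=0$, and this law does not depend on $\theta$.*

*Proof.* Consider an agent that begins a gate at $\mathsf{in}$. It can begin the next block at $\mathsf{in}$ only by jumping at its own key. If that key is selected, it has one chance to do so in a narrow gate and $B-D-1$ chances in a wide gate. Otherwise it has none. An agent that begins a block elsewhere goes to $\mathsf{out}$ without meeting a key.

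Hence an agent begins the vault at $\mathsf{in}$ with probability $p$ if its whole name is selected, and with probability $0$ otherwise. At most one name is selected. Visiting the vault key $y$ gives an agent of group $j$ the expected return $(\varepsilon_r+H'\varepsilon_p)\theta_{j,y}$. Averaging over agents gives the claims. □

## B LOWER BOUNDS

### B.1 Proof of Theorem 4.1

Use narrow gates for (a) and wide gates for (b). The hypotheses allow $m$ distinct names, and there are $K\ge mN/35\ge2R$ arms.

Run the algorithm with $\theta=0$. It pulls at most $R$ distinct arms. Hence there is an arm $\alpha$ that, with probability at least $1/2$, is never pulled.

Now set $\theta_\alpha=1$ and leave the other coordinates at zero. By Lemma A.1, the two runs can be coupled until the first pull of $\alpha$. So $\alpha$ is still never pulled with probability at least $1/2$, and in that case the regret is $gT$. Regret is nonnegative, so its expectation is at least $gT/2$. The result follows from (3). □

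### B.2 Proof of Theorem 4.3(a)

Use wide gates and $m=M$ distinct names. Build the instance with $\varepsilon_r=0$, which satisfies A-2 at every level. Then $K\ge MN/35\ge4$ and $g\ge\rho_kH\varepsilon_p/(3M)$.

**Windows.** Put $u=T^{\beta_\ell}$ and $t_j=\lfloor u^{2-2^{1-j}}\rfloor$ for $0\le j\le\ell+1$. Thus $t_0=1$ and $t_{\ell+1}=T$. The assumption on $T$ gives $u^{2^{-j}}\ge4$ for $j\le\ell$. Therefore

$$t_{j+1}-t_j\ge u^{2-2^{-j}}-2u^{2-2^{1-j}}\ge\tfrac12u^{2-2^{-j}}\ge\tfrac12u\sqrt{t_j}.\tag{4}$$

Run the algorithm with $\theta\equiv1/2$, and consider the $\ell+1$ windows $(t_j,t_{j+1}]$. The number of pairs (window, arm) such that the arm is pulled in the window is at most

$$R+\ell\le(\ell+1)(K/4+1)\le(\ell+1)K/2.$$

So there are $j$ and $\alpha$ such that the event $E$ that $\alpha$ is not pulled in $(t_j,t_{j+1}]$ has probability at least $1/2$.

**Change of Measure.** Raise $\theta_\alpha$ by $\eta=1/(8\sqrt{t_j})$. Draw in advance the Bernoulli variables that decide between $\mathsf{win}$ and $\mathsf{out}$ at successive jumps on the arm $\alpha$. Each episode uses at most one of them. The event $E$ is therefore determined by the first $t_j$ of these variables and by randomness whose law is unchanged.

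The two laws of these $t_j$ variables have Kullback–Leibler divergence at most $4\eta^2t_j=1/16$. By Pinsker's inequality, $E$ has probability at least $1/4$ in the new instance. On $E$, every episode of the window has regret at least $g\eta$. By (4), the expected regret is at least

$$\tfrac14\,g\eta\,(t_{j+1}-t_j)\ge gu/64.\qquad\square$$

### B.3 Proof of Theorem 4.4

Use wide gates and $m=b+3$ groups. Draw the names independently and uniformly from the $L^k$ possibilities, allowing repetitions. Independently, draw a uniform group $j^\star$. The hard instance has $\theta_{j^\star,y}=1$ for every $y$, and all other coordinates equal to zero.

For a randomized Markov policy $\pi$ and a name $w$, let $\nu_\pi(w)$ be the product, over the gates, of the probability that the walk from the root ends at the leaf specified by $w$. Then $\nu_\pi$ is a probability distribution on names. An agent named $w$ passes all gates with probability $p\,\nu_\pi(w)$. In the hard instance,

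$$J(\pi)\le g\,\nu_\pi(w^{j^\star}),$$

and some deterministic policy has value $g$.

We first analyze the run with $\theta=0$, which is independent of $j^\star$. Call a name $w$ *heavy* if $\sum_{t\le T}\nu_{\pi_t}(w)>1/(8M)$.

**Few Groups Have Heavy Names.** Fix the seed and a possible broadcast record. These determine the policies, and hence a set of at most $8MT\le2^{-8}L^k$ heavy names. The probability that at least $m/4$ of the random names belong to this fixed set is at most $2^m(2^{-8})^{m/4}=2^{-m}$.

A union bound over the $2^b$ records shows that, with probability at least $7/8$, fewer than $m/4$ groups have heavy names in the actual run. Hence $w^{j^\star}$ is heavy with probability at most $1/8+1/4$.

**Other Groups Rarely Pass.** Let $I_t$ be the indicator that $\sum_{t'\le t}\nu_{\pi_{t'}}(w^{j^\star})\le1/(8M)$. It is determined before episode $t$ is sampled. The probability that $w^{j^\star}$ is not heavy and some member of group $j^\star$ ever passes all gates is at most

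$$\mathbb E\sum_{t\le T}I_t\,M\,\nu_{\pi_t}(w^{j^\star})\le1/8.$$

Thus, with probability at least $1/2$, the name $w^{j^\star}$ is not heavy and no member of its group ever passes. The hard instance differs from $\theta=0$ only at this group's vault keys, so the event has the same probability there. On this event, the regret is at least $g(T-1/8)\ge7gT/8$.

The expected regret, averaged over the random instance, is therefore at least $7gT/16\ge\rho_k\Delta T/(14m)$. Some fixed instance attains this bound. □

## C UPPER BOUND ON THE REGRET FLOOR

The algorithm has a covering phase and an optimistic phase, which together use $R-1$ rounds of $n$ episodes each. It then commits to one policy. Set

$$\tau=T^{-1/4},\qquad\Lambda=\log(3MNRT),\qquad n_0=\lceil4(S+\Lambda)/\tau^2\rceil,\qquad n=\lceil2n_0/\tau\rceil.$$

We may assume $Rn\le T$. Otherwise, the trivial bound $HT\le HRn=\widetilde O(HSR\,T^{3/4})$ suffices.

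### C.1 Concentration Events

A pair $(i,x)$ is *known* once agent $i$ has visited $x$ at least $n_0$ times. Its estimate $\hat P^i(\cdot|x)$ uses the first $n_0$ transitions and is never changed. Let $\mathcal E$ be the event on which the following hold throughout both phases:

- **(E1)** Every known pair satisfies $\mathrm{TV}(\hat P^i(\cdot|x),P^i(\cdot|x))\le\tau$.
- **(E2)** If a round plays $\pi$ and $d^{i,\pi}(x)\ge\tau$, then $(i,x)$ is known at its end.
- **(E3)** The average return in a round that plays $\pi$ is within $H\tau$ of $J(\pi)$.

For (E1), draw the successive transitions of each pair in advance. Hoeffding's inequality and a union bound over subsets of $\mathcal S$ give failure probability at most $2^Se^{-2n_0\tau^2}$ per pair. For (E2), condition on the past. Chernoff's inequality gives $e^{-n_0/4}$ per pair and round. For (E3), Hoeffding's inequality gives $2e^{-2n\tau^2}$ per round. Each of these is at most $e^{-\Lambda}$, so $\mathbb P(\mathcal E)\ge1-1/T$.

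### C.2 Covering Phase

Write $\bar d^i(x)=\max_\pi d^{i,\pi}(x)$.

**Lemma C.1.** *There is a procedure that always uses at most $3N_k$ rounds and after which, on $\mathcal E$, every unknown pair satisfies*

$$\bar d^i(x)\le W:=2\binom Hk\varepsilon_p^k+3NN_k\sqrt\tau.$$

*Proof.* For $k=0$, no rounds are needed.

**Case $k=1$.** Treat each $x\in\mathcal X$ in turn. Consider all kernels that are within TV distance $\tau$ of $\hat P^1$ at the triples known to agent $1$. Choose such a kernel and a policy $\pi$ that jointly maximize the probability of visiting $x$, and play $\pi$. If a new triple becomes known to agent $1$, repeat this for the same $x$. There are at most $2N$ rounds in total.

Consider the last round for $x$. By (E1), the maximized probability is at least $\bar d^1(x)$. Apply (1) with the indicator of $x$ as reward. Triples known to agent $1$ contribute at most $2H\tau$, and by (E2) the others contribute at most $N\tau$. Hence $d^{1,\pi}(x)\ge\bar d^1(x)-2N\tau$.

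Identity (1) also gives $|d^{i,\pi'}(x)-d^{1,\pi'}(x)|\le H\varepsilon_p$ for every $\pi'$. If $(i,x)$ remains unknown, then $d^{i,\pi}(x)<\tau$. Combining these bounds yields $\bar d^i(x)\le2H\varepsilon_p+3N\tau$.

**Case $k\ge2$.** We proceed in four steps.

**Step 1: An envelope of the common kernel.** At any time, define

$$G(s'|x)=\min\Big(\{1\}\cup\{\hat P^i(s'|x)+\tau:(i,x)\text{ is known}\}\Big).$$

Its entries lie in $[\tau,1]$ and never increase. By A-1 and (E1), we have entrywise

$$(1-\varepsilon_p)P^{\mathsf c}\le G,\qquad G(\cdot|x)\le P^i(\cdot|x)+2\tau\quad\text{if }(i,x)\text{ is known}.\tag{5}$$

For a target $y=(s_y,a_y,h_y)$, define $v^y_{h_y}(s)=\mathbf 1\{s=s_y\}$ and, for $h<h_y$,

$$v^y_h(s)=\max_a\min\Big\{1,\sum_{s'}G(s'|s,a,h)\,v^y_{h+1}(s')\Big\}.$$

The *homing policy* of $y$ takes a maximizing action before step $h_y$ and takes $a_y$ at step $h_y$.

**Step 2: The procedure.** An *itinerary* is a sequence $(y_1,\dots,y_\kappa)$ of $1\le\kappa\le k$ triples with steps $h_1<\dots<h_\kappa$. Put $h_0=0$. There are exactly $N_k$ itineraries.

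For each itinerary, play one round of the policy that follows the homing policy of $y_j$ on steps $h_{j-1}+1,\dots,h_j$ and is arbitrary after $h_\kappa$. Let $G$ and $G'$ be the envelopes before and after this round. *Accept* the round if

$$\prod_{x,s'}\frac{G'(s'|x)}{G(s'|x)}\ge\sqrt\tau.\tag{6}$$

Otherwise, repeat the same itinerary with the new envelope.

The product of the $SN$ entries of the envelope stays in $[\tau^{SN},1]$. So at most $2SN$ rounds are rejected over the whole procedure. Since $N_k\ge\binom H2(SA)^2\ge SN$, there are at most $3N_k$ rounds.

**Step 3: Itineraries to an unknown pair are unlikely.** Suppose that $(i,x)$ is unknown at the end of the procedure, and fix an itinerary with $y_\kappa=x$. A trajectory *follows* this itinerary if it visits $y_1,\dots,y_\kappa$ and its jumps before step $h_\kappa$ occur exactly at $h_1,\dots,h_{\kappa-1}$. We claim that, under any policy, agent $i$ follows it with probability at most $2N\sqrt\tau$.

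Take $\pi$, $G$, $G'$ and the functions $v^{y_j}$ from the accepted round for this itinerary. Define

$$\mu_1=\delta_{s_1},\qquad\mu_j=P^i(\cdot|y_{j-1})\ \ (j\ge2),\qquad p_j=\mu_j\,v^{y_j}_{h_{j-1}+1}.$$

The first inequality in (5) and backward induction show that, under any policy, the probability of reaching $y_j$ from state $s$ at step $h$ without a jump is at most $v_h^{y_j}(s)$. Also, $\varepsilon_pP^{\mathsf{ind},i}\le P^i$. Hence the probability of following the itinerary is at most $\prod_jp_j$.

To bound this product, let $U$ be the set of triples unknown to agent $i$ after the accepted round. It contains $x$. For $h_{j-1}<h\le h_j$, let $f^j_h(s)$ be the probability that agent $i$, started from $s$ at step $h$ under $\pi$, visits $U\cup\{y_j\}$ by step $h_j$. Let $\lambda_h\le1$ be the smallest ratio $G'/G$ among the entries of step $h$. We show that

$$f^j_h(s)\ge\Big(\prod_{h'=h}^{h_j-1}\lambda_{h'}\Big)v^{y_j}_h(s)-2S\tau(h_j-h).\tag{7}$$

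This is clear for $h=h_j$. For smaller $h$, put $z=(s,\pi_h(s),h)$. If $z\in U$, the left side is $1$. Otherwise $f_h^j(s)=P^if^j_{h+1}(z)$, and the second inequality in (5), applied to $G'$, gives

$$P^iv^{y_j}_{h+1}(z)\ge G'v^{y_j}_{h+1}(z)-2S\tau\ge\lambda_h\,v_h^{y_j}(s)-2S\tau.$$

This proves (7) by backward induction.

Let $q_j=\mu_jf^j_{h_{j-1}+1}$. Let $F_j$ be the probability that agent $i$ visits $U$ under $\pi$ when started from $\mu_j$ at step $h_{j-1}+1$. Since $y_\kappa\in U$, we have $F_\kappa\ge q_\kappa$. For $j<\kappa$, the Markov property at $y_j$ gives $F_j\ge q_jF_{j+1}$. Finally, (E2) gives $F_1\le N\tau$.

For numbers $q_j,a_j\in[0,1]$ and $e_j\ge0$, the inequalities $q_j\ge a_j-e_j$ imply $\prod q_j\ge\prod a_j-\sum e_j$. Moreover, (6) implies $\prod_h\lambda_h\ge\sqrt\tau$. Together with (7), these facts yield

$$N\tau\ge\prod_jq_j\ge\sqrt\tau\prod_jp_j-2SH\tau.$$

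As $2SH\le N$, we obtain $\prod_jp_j\le2N\sqrt\tau$, which proves the claim.

**Step 4: Summing over itineraries.** A trajectory that visits $x$ either follows an itinerary ending at $x$ or has at least $k$ jumps. The second event has probability at most $\binom Hk\varepsilon_p^k$. Hence $\bar d^i(x)\le\binom Hk\varepsilon_p^k+2NN_k\sqrt\tau\le W$. □

### C.3 Proof of Theorem 4.2

**Optimistic Phase.** Call a family of models $(\tilde P^i,\tilde r^i)_{i\le M}$ *plausible* if both conditions below hold:

- At every triple, any two of its transition laws are within $\varepsilon_p$ in TV, and any two of its rewards are within $\varepsilon_r$.
- At every known pair, $\mathrm{TV}(\tilde P^i(\cdot|x),\hat P^i(\cdot|x))\le\tau$ and $\tilde r^i(x)=r^i(x)$.

In each round after the covering phase, choose a plausible family and a policy $\pi$ that jointly maximize the average value $\tilde J(\pi)$, and play $\pi$. If no family is plausible, play any policy. After round $R-1$, commit to the policy whose round had the largest average return.

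**Gap in One Round.** Work on $\mathcal E$. The true family is plausible, so $\tilde J(\pi)\ge\max J$.

Call a round *regular* if every triple that becomes known to some agent during the round was already known to another agent at its start. At most $N$ rounds are not regular. The number of regular optimistic rounds is therefore at least

$$R-1-3N_k-N\ge R-5N_k\ge R/2.$$

In a regular round, apply (1) to each agent. There are three kinds of pairs $(i,x)$:

1. If the pair was known at the start, the bracket in (1) is at most $2H\tau$.
2. If the pair is unknown at the end, the bracket is at most $H$, and $d^{i,\pi}(x)<\tau$.
3. If the pair becomes known, then some $(j,x)$ was known at the start. Comparing through agent $j$ gives $\mathrm{TV}(\tilde P^i(\cdot|x),P^i(\cdot|x))\le2\varepsilon_p+2\tau$ and $|\tilde r^i(x)-r^i(x)|\le2\varepsilon_r$. The bracket is at most $2\Delta+2H\tau$.

Since $\sum_xd^{i,\pi}(x)=H$ and $2H\le N$, it follows that

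$$\max J-J(\pi)\le2NH\tau+\frac{2\Delta}M\sum_{(i,x)\text{ becomes known}}\bar d^i(x).\tag{8}$$

**Bounding the Regret.** Each of the $MN$ pairs becomes known at most once, and Lemma C.1 bounds its summand in (8) by $W$. Some regular round therefore has gap at most $2NH\tau+4N\Delta W/R$. By (E3), the committed policy loses at most $2H\tau$ more. Adding the cost of exploration and of the complement of $\mathcal E$ gives

$$\mathbb E\,\mathfrak R(T)\le HRn+H+T\Big(\frac{4N\Delta W}R+2NH\tau+2H\tau\Big).$$

Substituting $W$, $n$ and $\tau$, and using $N_k\le R$ and $\Delta\le2H$, proves the first claim.

If $R\ge MN+2$, skip the covering phase and run $MN+1$ optimistic rounds before committing. In one of them, no pair becomes known. That round is regular and its sum in (8) is empty, which proves the second claim. □

## D POLICY ELIMINATION

We prove Theorem 4.3(b). Set

$$u=T^{\beta_\ell},\qquad n_j=\lceil u^{2-2^{1-j}}\rceil,\qquad\Lambda=\log(3\ell MNST),\qquad\gamma=3HNS\sqrt\Lambda.$$

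Let $\Pi_1$ be the set of all deterministic Markov policies. The algorithm stops as soon as it has played $T$ episodes.

**Algorithm.** Phase $j\le\ell$ builds a new substochastic model $(\underline P^i,\underline r^i)$ for each agent $i$. It treats the triples $x$ in increasing order of their step. The visit probability $\underline d^{i,\pi}(x)$ in this model depends only on earlier steps, so it is available when $x$ is treated.

For the pair $(i,x)$, play a policy in $\Pi_j$ that maximizes $\underline d^{i,\pi}(x)$, for $n_j$ episodes. Let $c$ be the number of visits of agent $i$ to $x$ in this round, and let $\hat P$ be the empirical law of the next states. If $c\ge1$, set

$$\underline P^i(s'|x)=\big(\hat P(s')-\sqrt{\Lambda/c}\big)_+,\qquad\underline r^i(x)=r^i(x).$$

If $c=0$, set both to zero. At the end of the phase, let $\underline J$ be the average value in these models, and put

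$$\Pi_{j+1}=\Big\{\pi\in\Pi_j:\underline J(\pi)\ge\max_{\Pi_j}\underline J-\gamma/\sqrt{n_j}\Big\}.$$

After phase $\ell$, commit to any policy in $\Pi_{\ell+1}$. This uses at most $\ell MN+1$ rounds.

**Concentration.** Given the past and $c$, the next states in a round are independent samples from $P^i(\cdot|x)$. By the inequalities of Hoeffding and Chernoff, the following hold in all rounds with probability at least $1-\ell MN(2S+1)e^{-\Lambda}\ge1-1/T$:

- If $c\ge1$, then $|\hat P(s')-P^i(s'|x)|\le\sqrt{\Lambda/c}$ for all $s'$.
- If the played policy satisfies $n_jd^{i,\pi}(x)\ge8\Lambda$, then $c\ge n_jd^{i,\pi}(x)/2$.

On this event, $\underline P^i\le P^i$, and hence $\underline d^{i,\pi}\le d^{i,\pi}$.

**Accuracy.** Fix a phase and a pair $(i,x)$. Put $z=\max_{\pi\in\Pi_j}\underline d^{i,\pi}(x)$, and let $\xi=1-\sum_{s'}\underline P^i(s'|x)$ be the missing mass.

If $z<8\Lambda/n_j$, then $z\xi\le\sqrt z\le3\sqrt{\Lambda/n_j}$. Otherwise, $c\ge n_jz/2$ and $\xi\le2S\sqrt{\Lambda/c}$. In both cases,

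$$z\xi\le3S\sqrt{\Lambda/n_j}.$$

Apply (1) with visit probabilities from the substochastic model and values from the true model. The bracket at $x$ lies in $[0,H\xi]$. Summing over triples and averaging over agents gives

$$0\le J(\pi)-\underline J(\pi)\le\gamma/\sqrt{n_j}\qquad\text{for all }\pi\in\Pi_j.$$

By induction, an optimal policy is never eliminated, and every policy in $\Pi_{j+1}$ has gap at most $2\gamma/\sqrt{n_j}$.

**Regret.** We have $n_1\le2u$, $n_{j+1}/\sqrt{n_j}\le2u$ and $T/\sqrt{n_\ell}\le u$. The expected regret is therefore at most

$$2HMNu+4(\ell-1)MN\gamma u+2\gamma u+H=\widetilde O\big(\ell MSHN^2\,T^{\beta_\ell}\big).\qquad\square$$
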